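# Optimal Point-Based Approximations for POMDPs on Arbitrary Belief Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-Based Value Iteration (PBVI) approximates the value function of a POMDP by keeping one $\alpha$-vector for each point of a finite belief set $B$. Its classical error bound is proportional to the $1$-norm density of $B$ divided by $(1-\gamma)^2$. This paper introduces a point-based backup that selects vectors through a slightly concave utility. With the same belief set and the same number of vectors, its error is proportional to the Hellinger density of $B$ divided by $(1-\gamma)^{3/2}$. The result holds for every finite POMDP and every belief set. It requires no grid or interpolation rule, its constant does not depend on the number of states, and density is needed only on average along the policy against which we compete. It is one end of a family of bounds whose other end is the classical theorem. We prove that the whole family is optimal up to a constant factor, and that the ordinary backup does not achieve the new rate.

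## 1. Introduction

Partially Observable Markov Decision Processes (POMDPs) model an agent that must act on noisy and incomplete information. Exact planning is rarely feasible, because the number of $\alpha$-vectors in the optimal value function grows very quickly with the horizon (Sondik, 1971). Point-based methods control this growth by keeping only one vector for each member of a finite set $B$ of beliefs.

The basic guarantee for these methods is due to Pineau, Gordon and Thrun (2006, Theorem 3.1). If every belief, or every reachable belief, is within $1$-norm distance $\delta_B$ of $B$, then the error of PBVI on those beliefs satisfies

$$\epsilon_t\le \frac{(R_{\max}-R_{\min})\,\delta_B}{(1-\gamma)^2}. \tag{1}$$

Values span a range of only $(R_{\max}-R_{\min})/(1-\gamma)$, so (1) is informative only when $\delta_B<1-\gamma$. Later analyses reduced the region that $B$ must cover (Smith & Simmons, 2005; Hsu, Lee & Rong, 2007), but kept the quadratic dependence on the horizon.

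This paper shows that a much coarser belief set is enough if the vectors are selected differently. We call the resulting algorithm *Concave PBVI*. It has the following properties.

- **Sharper guarantee.** For a scale of densities $\delta_{B,p}$, $1\le p\le 2$, the error satisfies
$$\epsilon_t\le\Big(2-\frac1p\Big)\frac{(R_{\max}-R_{\min})\,\delta_{B,p}}{(1-\gamma)^{1+1/p}}. \tag{2}$$
At $p=1$ this is exactly (1). At $p=2$, density is measured in Hellinger distance up to a constant, and the resolution required of $B$ changes from $1-\gamma$ to $\sqrt{1-\gamma}$.
- **Arbitrary belief sets.** The set $B$ may have far fewer points than there are states, and the beliefs encountered need not lie in its convex hull.
- **Average coverage.** To compete with a policy, $B$ need only be close on average to the beliefs that this policy visits. This gives guarantees for sampled belief sets.
- **Optimality.** Over reachable beliefs, (2) is tight for every $p$, even for schemes that keep many more than $|B|$ vectors. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a smaller horizon exponent.

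The improvement involves two changes. The density $\delta_{B,2}$ is at least $\delta_B$, and each new backup costs $O(1/(1-\gamma))$ ordinary ones. We show that neither the old distance nor the old backup can give the new rate.

Section 2 sets out the notation. Section 3 presents the algorithm and its error bound, and Section 4 applies the bound to two ways of choosing belief points. Section 5 reviews related work. Section 6 proves the lower bounds.

## 2. Review of POMDPs

### 2.1 Basic Terminology

A POMDP has finite sets of states $S$, actions $A$ and observations $Z$. Taking action $a$ in state $s$ earns $R(s,a)\in[R_{\min},R_{\max}]$. It leads to state $s'$ and observation $z$ with probability $T(s,a,s')O(s',a,z)$. The discount factor is $\gamma\in[0,1)$. We assume $R_{\max}>R_{\min}$, and write

$$h=\frac1{1-\gamma},\qquad L=(R_{\max}-R_{\min})\,h$$

for the effective horizon and the range of values.

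The belief simplex is $\Delta$, and $\tau(b,a,z)$ is the Bayesian update of belief $b$. The Bellman operator is

$$HV(b)=\max_a\Big[\sum_s b(s)R(s,a)+\gamma\sum_z \Pr(z\mid b,a)\,V(\tau(b,a,z))\Big].$$

The optimal $t$-step value is $V_t^*=H^t0$.

### 2.2 Controllers

We describe policies as *controllers*. At step $k$ a controller occupies a node $q_k$ from a finite set, with $q_0$ fixed. It draws the action $a_k$ given $q_k$, and then draws $q_{k+1}$ given $(q_k,a_k,z_{k+1})$. The node sets and the rules may depend on $k$. Taking $q_k$ to be the whole history represents any policy. A controller has *width* $M$ if every node set has at most $M$ elements.

For a controller $\pi$ started at belief $b_0$, let $V_t^\pi(b_0)$ be the expected discounted sum of its first $t$ rewards. Let

$$b_k=\Pr(s_k=\cdot\mid q_k),\qquad \nu_\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(b_k).$$

We call $\nu_\pi$ the *belief occupancy* of $\pi$. When $q_k$ is the whole history, $b_k$ is the usual belief.

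### 2.3 Point-Based Backups

For a finite set $\Gamma$ of vectors, the exact backup $\mathcal H\Gamma$ consists of all vectors

$$\alpha(s)=R(s,a)+\gamma\sum_{s',z}T(s,a,s')O(s',a,z)\,\alpha_z(s'),\qquad a\in A,\ \alpha_z\in\Gamma. \tag{3}$$

For nonnegative weights $w$ on $S$, the *ordinary backup* $\mathrm{BACKUP}(w,\Gamma)$ returns a maximizer of $w\cdot\alpha$ over $\mathcal H\Gamma$. It takes polynomial time, because for each action the vectors $\alpha_z$ can be chosen separately. PBVI applies it at every $b\in B$.

More generally, a *width-$M$ scheme* starts from $\Gamma_0=\{0\}$ and chooses sets $\Gamma_t\subseteq\operatorname{conv}(\mathcal H\Gamma_{t-1})$ with $|\Gamma_t|\le M$. Each vector in $\Gamma_t$ is then the exact $t$-step value of a width-$M$ controller whose nodes are the stored vectors. At a node, the controller draws an action according to the mixture weights. After observing $z$, it draws $\alpha_z$ according to the weights conditioned on that action. In particular, $\max_{\alpha\in\Gamma_t}b\cdot\alpha\le V_t^*(b)$.

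## 3. Concave Point-Based Value Iteration

We first define density. For beliefs $b,b'$ with midpoint $m=(b+b')/2$, let

$$d_p(b,b')=\Bigg(\sum_{s:\,m(s)>0}m(s)\left|\frac{b(s)-b'(s)}{m(s)}\right|^p\Bigg)^{1/p},$$

and let $d_\infty$ be the largest of these ratios in absolute value. Thus $d_1(b,b')=\|b-b'\|_1$, and $d_p$ is nondecreasing in $p$. Each ratio has absolute value at most $2$, and $x+y\le(\sqrt x+\sqrt y)^2\le2(x+y)$ for $x,y\ge0$. Therefore

$$d_p\le2,\qquad d_p^p\le2^{p-1}d_1,\qquad \sqrt2\,\|\sqrt b-\sqrt{b'}\|_2\le d_2(b,b')\le2\,\|\sqrt b-\sqrt{b'}\|_2. \tag{4}$$

So $d_2$, which is Le Cam's distance up to scaling, is equivalent to the Hellinger distance.

Write $d_p(b',B)=\min_{b\in B}d_p(b',b)$. Let $X$ be either $\Delta$ or the set of beliefs reachable from a given initial belief. The *worst-case density* of $B$ and its *average density along $\pi$* are

$$\delta_{B,p}=\sup_{b'\in X}d_p(b',B),\qquad D_p(B,\pi)=\Big(\mathbb E_{b'\sim\nu_\pi}\,d_p(b',B)^p\Big)^{1/p}.$$

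The algorithm first shifts and scales the rewards so that $R_{\max}=-R_{\min}=(1-\gamma)/2$. This divides every difference of $t$-step values by $L$, and places every vector in $[-\frac12,\frac12]^S$. The three lemmas below use these units.

The parameters are $p\in[1,2]$ and a target density $\delta>0$. Set

$$\eta=1-\frac1p,\qquad G=(1+\eta)\,\delta\,h^{1/p},\qquad \theta=\eta G,\qquad \xi=\frac{3\theta}{4h}.$$

The guarantee will be an error of at most $G$. This is automatic if $G\ge1$, and in that case we simply run PBVI. We therefore assume $G<1$, so that $\theta\le\eta\le\frac12$.

Define the utility

$$\phi(v)=v+\theta\big(\tfrac14-v^2\big),$$

applied to vectors entry by entry. On $[-\frac12,\frac12]$ it is concave and satisfies

$$v\le\phi(v)\le v+\theta/4,\qquad 1-\theta\le\phi'(v)\le1+\theta. \tag{5}$$

At a point $b$, the *concave backup* in Table 1 approximately maximizes $b\cdot\phi(\alpha)$ over $\operatorname{conv}(\mathcal H\Gamma)$. It uses the method of Frank and Wolfe (1956), in which each step is an ordinary backup at a reweighted copy of $b$.

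| | $\mathrm{CONCAVE\text{-}BACKUP}(b,\Gamma)$ |
|---|---|
| 1 | $\alpha=\mathrm{BACKUP}(b,\Gamma)$ |
| 2 | $w(s)=b(s)\,\phi'(\alpha(s))$ for all $s\in S$ |
| 3 | $\alpha'=\mathrm{BACKUP}(w,\Gamma)$ and $g=w\cdot(\alpha'-\alpha)$ |
| 4 | If $g\le\xi$, return $\alpha$ |
| 5 | $\lambda=$ the largest integer power of $2$ not exceeding $g/(2\theta)$ |
| 6 | $\alpha=\alpha+\lambda(\alpha'-\alpha)$, and go to line 2 |

*Table 1: The concave backup at one belief point.*

Concave PBVI computes

$$\Gamma_0=\{0\},\qquad \Gamma_t=\{\mathrm{CONCAVE\text{-}BACKUP}(b,\Gamma_{t-1}):b\in B\},$$

and returns $V_t^B(b)=\max_{\alpha\in\Gamma_t}b\cdot\alpha$. The utility is used only to select vectors. The stored vectors are ordinary expected returns. For $p=1$ we have $\theta=0$, and the algorithm is PBVI.

The idea is as follows. An ordinary backup may discard a vector that is almost tied at $b$, yet is very different from the winner. A small change of belief then causes a first-order loss. Under a concave utility, a vector far from the best mixture must be clearly worse at $b$, so the loss becomes second-order. The distortion caused by $\phi$ is paid only once over the whole horizon.

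We begin with the cost of a backup.

**Lemma 1.** *The concave backup stops after at most $26h$ ordinary backups. It returns a vector $\alpha\in\operatorname{conv}(\mathcal H\Gamma)$ such that*

$$\sum_s b(s)\,\phi'(\alpha(s))\,(\alpha'(s)-\alpha(s))\le\xi\qquad\text{for all }\alpha'\in\mathcal H\Gamma. \tag{6}$$

**Proof:** Inequality (6) is the stopping test. If $\theta=0$, then $w=b$ and $g=0$, so the test succeeds immediately.

Suppose $\theta>0$. Put $F(\alpha)=b\cdot\phi(\alpha)$, and let $r$ be the difference between the maximum of $F$ on $\operatorname{conv}(\mathcal H\Gamma)$ and its current value. After line 1, $r\le\theta/4$ by (5). Concavity gives $g\ge r$. Since $\|\alpha'-\alpha\|_\infty\le1$,

$$F(\alpha+\lambda(\alpha'-\alpha))\ge F(\alpha)+\lambda g-\theta\lambda^2 .$$

Taking $\lambda=1$ here shows that $g\le\theta+r<2\theta$ as long as $r\le\theta/4$. Hence the step chosen in line 5 is less than $1$, and the iterate stays in the convex hull. As $g/(4\theta)<\lambda\le g/(2\theta)$, the step increases $F$ by at least $\lambda g/2\ge g^2/(8\theta)$. In particular, $r\le\theta/4$ is preserved.

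The successive gaps satisfy $r_{j+1}\le r_j-r_j^2/(8\theta)$. While they are positive, this gives $1/r_{j+1}\ge1/r_j+1/(8\theta)$, so $r_j\le8\theta/j$. After $J=\lceil8\theta/\xi\rceil=\lceil32h/3\rceil$ updates we have $r\le\xi$. Each further update gains more than $\xi^2/(8\theta)$, so there are at most $J$ more. The number of ordinary backups is at most $2J+2\le26h$. ∎

Concave PBVI is thus a width-$|B|$ scheme. Its step sizes are powers of two larger than $3/(16h)$, so bit lengths stay polynomial when the data and $\theta$ are rational.

The analysis follows the auxiliary function

$$W_t(b)=\max_{\alpha\in\Gamma_t}b\cdot\phi(\alpha).$$

It is convex in $b$, and (5) gives $V_t^B\le W_t\le V_t^B+\theta/4$. The next lemma shows that an exact backup loses nothing when it is viewed through $\phi$.

**Lemma 2.** *For every belief $b$ and every $t\ge1$,*

$$\max_{\alpha\in\mathcal H\Gamma_{t-1}}b\cdot\phi(\alpha)\ge HW_{t-1}(b).$$

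**Proof:** Let $a$ attain $HW_{t-1}(b)$. Choose $\alpha_z\in\Gamma_{t-1}$ attaining $W_{t-1}(\tau(b,a,z))$, and choose it arbitrarily if $z$ has probability zero. Let $\alpha$ be the vector (3).

Then $\alpha(s)$ is a convex combination of the number $hR(s,a)\in[-\frac12,\frac12]$, with weight $1-\gamma$, and the numbers $\alpha_z(s')$. Concavity and $\phi(v)\ge v$ give

$$\phi(\alpha(s))\ge R(s,a)+\gamma\sum_{s',z}T(s,a,s')O(s',a,z)\,\phi(\alpha_z(s')).$$

The average of the right side under $b$ is $HW_{t-1}(b)$. ∎

We can now bound the loss in a single iteration.

**Lemma 3.** *For every belief $b'$ and every $t\ge1$,*

$$HW_{t-1}(b')-W_t(b')\le e(b'):=\frac1h\left[\frac{3\theta}4+\frac Gp\Big(\frac{d_p(b',B)}{\delta}\Big)^p\right].$$

**Proof:** Let $b\in B$ be closest to $b'$, put $d=d_p(b,b')$, and let $\alpha\in\Gamma_t$ be the vector computed at $b$. Let $\alpha'$ maximize $b'\cdot\phi(\cdot)$ over $\mathcal H\Gamma_{t-1}$. Write

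$$u=\alpha'-\alpha,\qquad m=\frac{b+b'}2,\qquad v=\sum_sm(s)u(s)^2.$$

Because $\phi$ is quadratic, the following identity holds in each state:

$$b'\,[\phi(\alpha')-\phi(\alpha)]=b\,\phi'(\alpha)\,u+(b'-b)\,\phi'(\alpha+u/4)\,u-\theta\,m\,u^2. \tag{7}$$

Indeed, both sides equal $b'\phi'(\alpha)u-\theta b'u^2$. Note that $\alpha+u/4$ lies between $\alpha$ and $\alpha'$, so (5) applies to it.

For $p>1$, Hölder's inequality gives

$$\sum_s|b'(s)-b(s)|\,|u(s)|\le d\,\Big(\sum_sm(s)|u(s)|^{1/\eta}\Big)^{\eta}\le d\,v^\eta, \tag{8}$$

where the last step uses $|u(s)|\le1$ and $1/\eta\ge2$. For $p=1$ the outer inequality holds with $v^0=1$. Therefore

$$
\begin{aligned}
HW_{t-1}(b')-W_t(b')
&\le b'\cdot\big(\phi(\alpha')-\phi(\alpha)\big) &&\text{by Lemma 2}\\
&\le \xi+(1+\theta)\,d\,v^\eta-\theta v &&\text{by (5)–(8)}\\
&\le \xi+G\Big(\frac{(d/\delta)^p}{h}\Big)^{1/p}v^\eta-\theta v &&\text{since }\theta\le\eta\\
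&\le \xi+G\Big(\frac{(d/\delta)^p}{ph}+\eta v\Big)-\theta v &&\text{by weighted AM–GM}\\
&= e(b') &&\text{since }\theta=\eta G.\qquad∎
\end{aligned}
$$

Summing these losses gives the main result, which we state in the original reward units.

**Theorem 3.1.** *Run Concave PBVI with parameters $p\in[1,2]$ and $\delta>0$ on any POMDP and any finite nonempty belief set $B$, for any number $t$ of iterations. Let*

$$\mathcal E=\Big(2-\frac1p\Big)\frac{(R_{\max}-R_{\min})\,\delta}{(1-\gamma)^{1+1/p}}.$$

*(a) For every initial belief $b_0$ and every controller $\pi$ with $D_p(B,\pi)\le\delta$,*

$$V_t^\pi(b_0)-V_t^B(b_0)\le\mathcal E.$$

*(b) If $\delta_{B,p}\le\delta$, then*

$$\epsilon_t:=\sup_{b\in X}\big|V_t^*(b)-V_t^B(b)\big|\le\mathcal E.$$

*For every $b_0$, the value $V_t^B(b_0)$ is attained by a controller of width $|B|$.*

**Proof:** We have $\mathcal E=LG$, so we work in normalized units and assume $G<1$.

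Consider the process generated by $\pi$. Given $q_k$, the action $a_k$ is independent of $s_k$. Hence the law of $s_{k+1}$ given $(q_k,a_k,z_{k+1})$ is $\tau_k:=\tau(b_k,a_k,z_{k+1})$. Given this triple, $q_{k+1}$ is independent of $s_{k+1}$, so $b_{k+1}=\mathbb E[\tau_k\mid q_{k+1}]$. For $0\le k<t$,

$$
\begin{aligned}
\mathbb E\,W_{t-k}(b_k)+\mathbb E\,e(b_k)
&\ge\mathbb E\,HW_{t-k-1}(b_k)&&\text{by Lemma 3}\\
&\ge\mathbb E\,R(s_k,a_k)+\gamma\,\mathbb E\,W_{t-k-1}(\tau_k)&&\text{by definition of }H\\
&\ge\mathbb E\,R(s_k,a_k)+\gamma\,\mathbb E\,W_{t-k-1}(b_{k+1})&&\text{by convexity.}
\end{aligned}
$$

Multiply by $\gamma^k$ and sum over $k$. Since $W_0\ge0$ and $W_t\le V_t^B+\theta/4$,

$$V_t^\pi(b_0)-V_t^B(b_0)\le\frac\theta4+\sum_{k\ge0}\gamma^k\,\mathbb E\,e(b_k)=G\left[\eta+\frac1p\Big(\frac{D_p(B,\pi)}{\delta}\Big)^p\right]. \tag{9}$$

As $\eta+1/p=1$, this proves (a).

For (b), let $b_0\in X$ and let $\pi$ be an optimal $t$-step policy whose nodes are whole histories. Its beliefs stay in $X$, so $D_p(B,\pi)\le\delta_{B,p}$ and (a) applies. The inequality $V_t^B\le V_t^*$ and the last assertion follow from Section 2.3. ∎

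Executing this controller for $t$ steps and acting arbitrarily afterwards adds at most $\gamma^tL$ to the infinite-horizon loss.

The density need not be known in advance. Every run produces valid lower bounds, so one can try $\delta=2,1,\frac12,\dots,2^{-j}$ and keep all the outputs. If the true density is at least $2^{-j}$, this loses at most a factor of two in the bound. Including the run with $p=1$ ensures that the result is never worse than PBVI.

## 4. Belief Point Selection

For error $\varepsilon L$, bound (1) asks for density $\varepsilon/h$. Theorem 3.1 with $p=2$ asks for density $2\varepsilon/(3\sqrt h)$. This section gives two ways to meet the new requirement. Throughout, $0<\varepsilon<1$ and we use

$$p=2,\qquad \delta=\frac{2\varepsilon}{3\sqrt h},$$

so that $G=\varepsilon$.

### 4.1 Sampling from a Reference Policy

Suppose we can sample the beliefs of a good policy, such as a demonstrator or an expensive online planner. Then these samples can be used as $B$ without further processing.

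**Corollary 4.1.** *Let $r=\varepsilon/(3\sqrt h)$. Suppose that $C$ sets, each of $d_2$-diameter at most $r$, together have $\nu_\pi$-mass at least $1-r^2/4$. If $B$ consists of $N\ge C/r^2$ independent draws from $\nu_\pi$, then for every $t$,*

$$\mathbb E\,V_t^B(b_0)\ge V_t^\pi(b_0)-\varepsilon L.$$

**Proof:** Make the sets disjoint, and let their masses be $\nu_1,\dots,\nu_C$. A belief in a set that contains a sample is within distance $r$ of $B$, and every belief is within distance $2$. Using $x(1-x)^N\le1/(eN)$ on $[0,1]$,

$$\mathbb E\,D_2(B,\pi)^2\le r^2+4\cdot\frac{r^2}4+4\sum_i\nu_i(1-\nu_i)^N\le2r^2+\frac{4C}{eN}\le4r^2=\delta^2.$$

Now take expectations in (9), which holds for every $B$. ∎

The algorithm does not need to know the covering sets, and the number of states does not enter the bound.

### 4.2 Unimodal Beliefs

For high-dimensional families of beliefs, the change in resolution can save an exponential factor. Let $S=\{1,\dots,n\}$ with $n\ge2$. A belief is *unimodal* if each of its upper level sets is an interval.

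**Corollary 4.2.** *There is an explicit set $B$, depending only on $n$, $h$ and $\varepsilon$, with*

$$\log|B|=O\Big(\frac{\sqrt h}{\varepsilon}\,\log n\,\log\frac{nh}\varepsilon\Big),$$

*such that $\epsilon_t\le\varepsilon L$ on the reachable beliefs of every POMDP whose reachable beliefs are unimodal.*

**Proof:** Let $\kappa=\delta/5$ and $J=\lceil\kappa^{-1}\ln(n/\kappa^2)\rceil$. Let $B$ contain the normalizations of all nonzero unimodal functions with values in $\{0\}\cup\{e^{-j\kappa}:0\le j\le J\}$. Such a function is determined by $J+1$ possibly empty intervals, so $|B|\le n^{2(J+1)}$.

Round a unimodal belief $b$ down to these values, obtaining a nonzero unimodal function $f$. The entries rounded to zero have total mass at most $\kappa^2$. Every other entry shrinks by a factor of at most $e^\kappa$. Hence

$$\|\sqrt b-\sqrt f\|_2^2\le\kappa^2+\kappa^2/4 .$$

Rescaling $\sqrt f$ to unit length at most doubles its distance from the unit vector $\sqrt b$. By (4), $d_2(b,B)\le2\sqrt5\,\kappa\le\delta$. Theorem 3.1(b) completes the proof. ∎

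For fixed $\varepsilon$ and models of size polynomial in $h$, planning therefore takes time $\exp(\tilde O(\sqrt h))$.

In contrast, covering the unimodal beliefs at the density required by (1) takes $\exp(\Omega(h/\varepsilon))$ points when $n\ge h/(4\varepsilon)\ge2$. To see this, let $k=\lfloor h/(8\varepsilon)\rfloor$. For $x\in\{0,1\}^k$, give states $2j-1$ and $2j$ the probabilities

$$\frac{2(k-j)+1+x_j}{2k^2}\quad\text{and}\quad\frac{2(k-j)+1-x_j}{2k^2},\qquad j=1,\dots,k.$$

These beliefs are nonincreasing, and their $1$-norm distances are Hamming distances divided by $k^2$. Any two of them in a ball of radius $\varepsilon/h\le1/(8k)$ differ in at most $k/4$ bits. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-k/8}$ of the family.

## 5. A Review of Related Approaches

### 5.1 Point-Based Error Bounds

The closest result is (1), and our analysis follows its division into a one-step bound and a summation. Smith and Simmons (2005) allow the $1$-norm spacing of $B$ to grow with the depth of a belief in the search tree. Their bound has denominator $(1-\gamma^{1-c})^2$ for a parameter $c\in[0,1)$. They report that their argument does not extend to weighting by discounted occupancy. Theorem 3.1(a) gives a bound of that kind, using the occupancy of the comparison policy.

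Hsu, Lee and Rong (2007) show that a suitable $1$-norm cover of the optimally reachable beliefs is enough for planning. For error $\varepsilon L$, their radius is of order $\varepsilon(1-\gamma)$. Zhang, Littman and Chen (2012) and Zhang, Hsu and Lee (2014) develop the covering-number approach further. Some of these algorithms also construct their own belief sets. Theorem 3.1, like (1), takes $B$ as given.

### 5.2 Grids and Geometric Approximation

Interpolation methods (Lovejoy, 1991) express successor beliefs as convex combinations of grid points, so the grid must surround those beliefs. Li, Hammar and Bertsekas (2025) bound the error of a related aggregation scheme. Classical polytope approximation (Dudley, 1974) gives second-order accuracy by adapting the points to the function, at a rate governed by the ambient dimension. Our setting differs because the points are arbitrary and the dimension is unrestricted.

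### 5.3 Regularization and Other Ingredients

Mixtures of $\alpha$-vectors appear in bounded policy iteration (Poupart & Boutilier, 2003) and in entropy-regularized PBVI (Delecki et al., 2024). The latter regularizes the action distribution and evaluates robustness experimentally.

Several ideas in our proofs come from other settings:

- Strong convexity is a standard source of stability (Bousquet & Elisseeff, 2002). Duchi and Namkoong (2019) relate variance penalties to robustness under $\chi^2$ perturbations.
- Paying for variance once over a trajectory also saves a factor $\sqrt h$ in the statistical analysis of MDPs (Azar, Munos & Kappen, 2013).
- Measuring error along a comparison policy follows Kakade and Langford (2002) and Bagnell et al. (2003). Beliefs conditioned on controller nodes are used by Pajarinen and Peltonen (2011).
- Lemma 1 is the usual Frank–Wolfe gap analysis (Jaggi, 2013).

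To our knowledge, the concave backup and the bound (2) for $p>1$ are new.

## 6. Worst-Case Evaluation

This section gives three constructions. The first separates the two backups. The second limits every scheme with a bounded number of vectors, and the third limits every polynomial-time algorithm.

### 6.1 The Ordinary Backup

**Theorem 6.1.** *Let $h\ge12$ and $0<\delta\le1/h$. There are a four-state POMDP with rewards in $[-1,1]$ and a finite set $B$, with $\delta_{B,2}\le\delta$ over the whole simplex, on which ordinary PBVI has error at least $\delta h^2/4$ for all large $t$.*

On the same input, Concave PBVI has error at most $3\delta h^{3/2}$.

**Proof:** There is a single observation, and the states are $(+,-,\mathit{win},\mathit{lose})$. The last two are absorbing and pay $+1$ and $-1$ per step. The first two pay nothing.

Let $\beta=\delta/2$. From the states $\pm$ there are three actions. A bet on either sign leads to *win* if it is correct, and to *lose* otherwise. Waiting leads to *win* with probability $\beta$, and otherwise to a uniformly random sign.

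Let

$$U=\{b:\ |b(+)-b(-)|>\beta\,(b(+)+b(-))\}.$$

Every belief $b\notin U$ is at $d_2$-distance less than $\delta$ from a point of $U$. If $b(+)+b(-)=0$, move an arbitrarily small mass to $+$. Otherwise, move mass between the two signs until their relative imbalance rises to $\beta'=3\beta/2$. The distance is then at most $\beta'/(1-\beta')<2\beta$. By continuity of $d_2$ and compactness, some finite $B\subset U$ has $\delta_{B,2}\le\delta$.

Put $c_t=(1-\gamma^t)h$. We claim that for $t\ge1$, PBVI keeps only vectors of the form

$$(\pm\gamma c_{t-1},\ \mp\gamma c_{t-1},\ c_t,\ -c_t).$$

This is clear for $t=1$. Backing up either vector with a bet gives a vector of the same form for $t+1$. Waiting gives $(\beta\gamma c_t,\beta\gamma c_t,c_{t+1},-c_{t+1})$, which is strictly worse than one of the bets at every point of $U$. This proves the claim.

Thus PBVI assigns value zero to the uniform belief on $\{+,-\}$. Waiting forever from that belief earns

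$$\frac{\gamma\beta h}{1-\gamma+\gamma\beta}\ge\frac23\gamma\beta h^2>\frac{\delta h^2}4.\qquad∎$$

### 6.2 Schemes with Many Vectors

**Theorem 6.2.** *Let $p\in[1,\infty]$, $\bar p=\min(p,2)$, $h\ge12$, $0<\delta\le h^{-1/\bar p}$ and $M\ge2$. There are a POMDP with rewards in $[-1,1]$, an initial belief $b_0$, and a set $B$ of size $O(h^2\log M)$ with $\delta_{B,p}\le\delta$ over the reachable beliefs, such that every width-$M$ controller $\pi$ satisfies*

$$V_t^*(b_0)-V_t^\pi(b_0)\ge\frac{\delta\,h^{1+1/\bar p}}{1152}\qquad\text{for all }t\ge2h.$$

By Section 2.3, this applies to every width-$M$ scheme, and $M$ may be far larger than $|B|$. So Theorem 3.1 is tight for each $p\in[1,2]$. The case $p=1$ shows that the $1$-norm density alone cannot give a better rate than (1). The case $p=\infty$ shows that the exponent $3/2$ remains even if $B$ approximates every probability to relative accuracy $\delta$.

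**Proof:** We repeat a random access task of the kind studied by Ambainis et al. (2002), and accumulate the outcomes in a hidden counter. Set

$$K=\lfloor h/6\rfloor,\qquad n=\lceil8\ln M\rceil,\qquad \mu=\begin{cases}1/K&p\le2,\\ 1&p>2,\end{cases}$$

$$\beta=\frac{\delta}{2\mu^{1/p}},\qquad\omega=\frac1{\sqrt{\mu K}},\qquad\lambda=\beta\sqrt{\mu K}=\frac{\delta K^{1/\bar p}}2.$$

Then $K\ge h/12$, $\omega\le1$, and $\beta,\lambda\le\frac12$.

*The model.* The state contains a clock and a hidden counter $c$, both initially zero. The actions are $\pm1$. There are $K$ rounds of three steps each.

1. A uniform index $j\in\{1,\dots,n\}$ and an independent variable $\sigma$ are drawn into the state. Here $\sigma=\pm1$ with probability $\mu/2$ each, and $\sigma=0$ otherwise. The agent observes $x\in\{\pm1\}^n$ with probability $2^{-n}(1+\beta\sigma x_j)$.
2. The agent observes $j$.
3. The action $a$ changes $c$ to $c+a\sigma$. The pair $(j,\sigma)$ is erased, and nothing is observed.

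Actions in the first two steps have no effect, and the rounds pay nothing. After the last round the state is frozen and pays $\sin(\omega c)$ per step.

In each round, $(x,j)$ is uniform and independent of the past. Given all observations and actions, the variables $\sigma$ of different rounds are independent. Each has its prior law multiplied by $1+\beta\sigma x_j$. The conditional law of the increment $a\sigma$ therefore depends only on $y=ax_j\in\{\pm1\}$.

*The belief set.* The posterior law of $c$ depends only on the number of completed rounds and on how many of them had $y=1$. So at most $(K+1)^2$ beliefs occur between rounds, and we put them all in $B$.

For each belief within a round, we put in $B$ the belief obtained by deleting the factor $1+\beta\sigma x_j$. This removes the dependence on $x$, so $|B|\le(n+2)(K+1)^2$. The two beliefs differ only on the event $\sigma\ne0$, which has mass $\mu$ under both. There, the ratio in the definition of $d_p$ is at most $\beta/(1-\beta/2)\le2\beta$. Hence $\delta_{B,p}\le2\beta\mu^{1/p}=\delta$.

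*The payoff.* Define $\rho>0$ and $\psi\in(0,\pi/2)$ by

$$\rho e^{\mathrm i\psi}=1-\mu+\mu\cos\omega+\mathrm i\,\mu\beta\sin\omega.$$

The conditional expectation of $e^{\mathrm i\omega a\sigma}$ is $\rho e^{\mathrm i\psi y}$. If $Y$ is the sum of the $K$ values of $y$, the conditional expected final reward is thus $\rho^K\sin(\psi Y)$.

We have $\rho\le1$, and the real part above is at least $1-\mu\omega^2/2=1-1/(2K)$. Therefore $\rho^K\ge\frac12$. Using $\sin\psi\le\psi\le\tan\psi$ and $\omega/2\le\sin\omega\le\omega$, we also get

$$\lambda/2\le K\psi\le2\lambda\le1.$$

*The effect of limited width.* A policy that remembers $x$ can play $a=x_j$ and obtain $Y=K$.

Now take a width-$M$ controller, and let $q$ be its node just after seeing $x$. The index $j$ is independent of $(x,q)$. Given $(q,j)$, the third action is independent of $x$. Let $v_q\in\{\pm1\}^n$ be the sign vector of $\mathbb E[x\mid q]$. Then

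$$\mathbb E\,y\le\frac1n\,\mathbb E\,[v_q\cdot x]\le\frac1n\,\mathbb E\max_{q'}\,v_{q'}\cdot x\le\sqrt{\frac{2\ln M}n}\le\frac12 .$$

The third inequality is the standard bound on the maximum of $M$ sub-Gaussian variables. Hence $\mathbb E\,Y\le K/2$.

The sine has slope at least $\frac12$ on $[-1,1]$. The controller's expected final reward therefore falls short by at least

$$\rho^K\cdot\tfrac12\,\psi\,(K-\mathbb E\,Y)\ge\lambda/16.$$

For $t\ge2h$, this reward has total discount weight

$$h(\gamma^{3K}-\gamma^t)\ge h\big(\tfrac12-e^{-2}\big)\ge h/3.$$

The loss is at least $\lambda h/48\ge\delta h^{1+1/\bar p}/1152$. ∎

### 6.3 General Polynomial-Time Algorithms

**Theorem 6.3.** *Fix a rational $p\in[1,2]$ and constants $C,\kappa>0$. Suppose an algorithm is given a POMDP with rewards in $[0,1]$, an initial belief $b_0$, a set $B$, and a number $\delta\ge\delta_{B,p}$, with density taken over the reachable beliefs. Suppose it estimates the infinite-horizon value $V^*(b_0)$ within*

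$$C\,\delta\,h^{1+1/p-\kappa},$$

*in time polynomial in the input length, $h$ and $1/\delta$. Then $\mathrm P=\mathrm{NP}$.*

**Proof:** We reduce from unweighted MAX-CUT, which is NP-hard (Garey, Johnson & Stockmeyer, 1976). Hiding a random constraint in the state follows Papadimitriou and Tsitsiklis (1987).

Take a graph with $n$ vertices and edge set $E\neq\emptyset$. Let $\ell=n+1$, and let $h\ge2\ell$ be an integer. The POMDP has a single observation and runs in rounds of $\ell$ steps, with the position in the round stored in the state.

The process starts *idle*. In the first step of a round, an idle process becomes *active* with probability $1/h$ and draws a uniform edge. In the next $n$ steps the agent assigns a side to each vertex, and an active process records the sides of its two endpoints. At the end of the round, an active process moves permanently to *win* if its edge is cut, and to *lose* otherwise. Only *win* pays, at one unit per step.

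Let $B$ contain, for each position in the round, all distributions on $\{\mathit{idle},\mathit{win},\mathit{lose}\}$ whose entries are multiples of $1/h$. Then $|B|\le\ell(h+1)^2$.

A reachable belief has active mass at most $1/h$. Round its *win* and *lose* masses down, and give all remaining mass to *idle*. This moves the belief by at most $6/h$ in $1$-norm. By (4), $\delta_{B,p}\le12h^{-1/p}$. Let $\delta$ be a power of two between $12h^{-1/p}$ and $24h^{-1/p}$.

Let $f^*$ be the largest fraction of edges in a cut. The process is activated in round $j$ with probability $\gamma^{j-1}/h$, and a win in that round is worth $\gamma^{j\ell}h$. Therefore

$$V^*(b_0)=f^*Q,\qquad Q=\frac{\gamma^\ell}{1-\gamma^{\ell+1}}\ge\frac h{2(\ell+1)}.$$

The algorithm's error is at most $24Ch^{1-\kappa}$. Choose $h$, polynomial in the size of the graph, so that $h^\kappa>96\,C\,|E|\,(\ell+1)$. The error is then less than $Q/(2|E|)$. Since $f^*$ is a multiple of $1/|E|$, the estimate determines it exactly. ∎

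## 7. Discussion

This paper changes the rule by which point-based value iteration selects its vectors, and determines how much accuracy a belief set of given density can guarantee.

**Bounded error.** On any belief set, one vector per point gives error at most $\frac32(R_{\max}-R_{\min})\,\delta_{B,2}/(1-\gamma)^{3/2}$. A controller read from those vectors attains the computed value.

**Coverage.** Worst-case density can be replaced by average density along any comparison policy. For a policy with limited memory, only the beliefs conditioned on its nodes need to be covered.

**Optimality.** For density measured in $d_p$ over reachable beliefs, the optimal horizon exponent for schemes of bounded width is $1+1/\min(p,2)$. The ordinary backup has exponent $2$ even for $p=2$.

The results are theoretical, and we have not tested the algorithm empirically. Two questions remain open. The first is whether the factor $O(1/(1-\gamma))$ in the cost of a backup can be removed. The second concerns belief selection: if the reachable beliefs have a small Hellinger cover of radius $\varepsilon\sqrt{1-\gamma}$, can one plan efficiently without being given that cover or samples from a good policy?

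## References

Ambainis, A., Nayak, A., Ta-Shma, A., & Vazirani, U. (2002). Dense quantum coding and quantum finite automata. *Journal of the ACM*, 49.

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Bagnell, J. A., Kakade, S., Ng, A. Y., & Schneider, J. (2003). Policy search by dynamic programming. *NIPS*.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2.

Delecki, H., et al. (2024). Entropy-regularized point-based value iteration. arXiv:2402.09388.

Duchi, J., & Namkoong, H. (2019). Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

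Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1.

Hsu, D., Lee, W. S., & Rong, N. (2007). What makes some POMDP problems easy to approximate? *NIPS*.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Li, Y., Hammar, K., & Bertsekas, D. (2025). Feature-based belief aggregation for partially observable Markov decision problems. arXiv:2507.04646.

Lovejoy, W. S. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39.

Pajarinen, J., & Peltonen, J. (2011). Periodic finite state controllers for efficient POMDP and DEC-POMDP planning. *NIPS*.

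Papadimitriou, C. H., & Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12.

Pineau, J., Gordon, G., & Thrun, S. (2006). Anytime point-based approximations for large POMDPs. *Journal of Artificial Intelligence Research*, 27, 335–380. arXiv:1110.0027.

Poupart, P., & Boutilier, C. (2003). Bounded finite state controllers. *NIPS*.

Smith, T., & Simmons, R. (2005). Point-based POMDP algorithms: Improved analysis and implementation. *UAI*. arXiv:1207.1412.

Sondik, E. J. (1971). *The Optimal Control of Partially Observable Markov Processes*. PhD thesis, Stanford University.

Zhang, Z., Hsu, D., & Lee, W. S. (2014). Covering number for efficient heuristic-based POMDP planning. *ICML*.

Zhang, Z., Littman, M., & Chen, X. (2012). Covering number as a complexity measure for POMDP planning and learning. *AAAI*.
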